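# Unavoidable ill-conditioning in banded eigenproblems for associated Hermite and Laguerre polynomial transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klippenstein and Slevinsky convert associated classical orthogonal polynomials to classical ones by linearizing a banded quadratic eigenvalue problem, and they observe that the linearization can be too ill-conditioned to use. We determine how much can be gained by changing the eigenvalue problem. Fix the order of association, and expand the first $N$ associated polynomials in the corresponding orthonormal classical basis. Consider any regular $N\times N$ matrix polynomial of bounded degree and bandwidth $o(N)$ that has these expansions as exact eigenvectors, with distinct but otherwise arbitrary eigenvalues. We prove that every eigenvector matrix of every companion-type linearization has condition number at least $5^{N/2-o(N)}$ in the Hermite case and $5^{N-o(N)}$ in the Laguerre case. With suitably scaled eigenvectors, the known quadratic problem attains both rates. For the weight $(1-x^2)^\alpha$, with $\alpha>0$ not half an odd integer and with bounded bandwidth, we obtain a lower bound of order $N^{2\alpha}$. The cause is a parasitic family of eigenvectors, which such a problem inherits by continuation to negative degrees.

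## 1 Introduction

Let $w$ be one of the weights in Table 1, scaled to have unit mass, and let $\|\cdot\|$ be the norm of $L^2(w)$. We write $p_n$ for the classical orthogonal polynomials and $q_n=p_n/\|p_n\|$. The space $\mathcal P_N$ of complex polynomials of degree less than $N$ is identified with $\mathbb C^N$ through the basis $q_n$.

If $p_{n+1}=(A_nx+B_n)p_n-C_np_{n-1}$, then the associated polynomials of integer order $c\ge1$ are defined by:
$$p_{n+1}(x;c)=(A_{n+c}x+B_{n+c})p_n(x;c)-C_{n+c}p_{n-1}(x;c),\qquad p_0(x;c)=1,\quad p_{-1}(x;c)=0.$$
The connection problem asks for their coefficients in the basis $q_\ell$. For the orthonormalized associated polynomials of degree less than $N$, these coefficients form an upper-triangular matrix $V$.

With $\mathcal D=\mathrm d/\mathrm dx$, the classical differential operator and its formal adjoint are:
$$\mathcal L=\sigma\mathcal D^2+\tau\mathcal D,\qquad \mathcal M=\sigma\mathcal D^2+(2\sigma'-\tau)\mathcal D+\sigma''-\tau'.$$
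They satisfy $\mathcal Lp_n=\lambda_np_n$ and $\mathcal Mr_m=\omega_mr_m$, where $\omega_m=\lambda_{-m-1}$.

**Table 1.** Classical data. The formula for $\lambda_n$ is used for all real $n$.

| | Hermite | Laguerre | Ultraspherical |
|---|---|---|---|
| Weight | $e^{-x^2}$ on $\mathbb R$ | $x^\alpha e^{-x}$ on $\mathbb R^+$ | $(1-x^2)^\alpha$ on $[-1,1]$ |
| Standing assumption | | $\alpha>-1$ | $\alpha>0$, $2\alpha$ not an odd integer |
| $\sigma$ | $-1$ | $-x$ | $x^2-1$ |
| $\tau$ | $2x$ | $x-\alpha-1$ | $(2\alpha+2)x$ |
| $\lambda_n$ | $2n$ | $n$ | $n(n+2\alpha+1)$ |
| $p_n$ | $H_n(x)$ | $L_n^{(\alpha)}(x)$ | $C_n^{(1/2+\alpha)}(x)$ |
| $r_m$ | $i^{-m}H_m(ix)$ | $L_m^{(-\alpha)}(-x)$ | $C_m^{(1/2-\alpha)}(x)$ |

The numerator polynomials:
$$f_n(x)=\int\frac{p_n(x)-p_n(t)}{x-t}\,w(t)\,\mathrm dt$$
obey the same recurrence as $p_n$ for $n\ge1$. Throughout, we set $p=p_{c-1}$ and $\varphi=f_{c-1}$. Comparing initial values shows that:
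$$p_{n-c}(x;c)\ \text{ is a nonzero multiple of }\ pf_n-\varphi p_n,\qquad n\ge c.\tag{1}$$

Ronveaux [14] shows that:
$$(\mathcal M-\lambda_n)f_n=\gamma p_n',\qquad \gamma=\sigma''-2\tau'.\tag{2}$$
Askey and Wimp [1] find fourth-order differential equations for the associated Hermite and Laguerre polynomials. Foupouagnigni, Koepf, and Ronveaux [3] factor such equations and solve them by products of classical functions. Explicit connection coefficients appear in [1] and in the work of Lewanowicz [9].

Keiner [7] and Olver, Slevinsky, and Townsend [13] obtain fast classical transforms by treating a connection matrix as the eigenvector matrix of a structured problem. Klippenstein and Slevinsky [8] extend this approach to associated polynomials. They give differential operators $\mathcal A$ and $\mathcal B$, with polynomial coefficients independent of $n$, which preserve each $\mathcal P_N$ and satisfy:
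$$(\mathcal A+\mu_n\mathcal B-\mu_n^2)\,p_n(x;c)=0,\qquad \mu_n=\lambda_{n+c}-\lambda_{c-1}.\tag{3}$$
Multiplication by an invertible conversion matrix $C$ turns this operator into a banded matrix polynomial $A+\mu B-\mu^2C$. Their algorithm diagonalizes its linearization:
$$\begin{pmatrix}A&B\\0&I\end{pmatrix}-\mu\begin{pmatrix}0&C\\I&0\end{pmatrix}.\tag{4}$$

Half of the eigenvectors of Eq. (4) are unwanted. The experiments in [8] show that its eigenvector matrix is severely ill-conditioned for Hermite, Laguerre, and high-parameter Jacobi polynomials, although $V$ is not. The authors suggest that the unwanted half is responsible. One might therefore look for a different banded problem, perhaps with different eigenvalues, that leaves it out.

**Definition 1.1.** A *formulation* of size $N$, degree $d\ge1$, and bandwidth $b$ is a complex $N\times N$ matrix polynomial $P(\mu)$ of degree at most $d$, with $\det P\not\equiv0$ and $P_{i,\ell}=0$ for $|i-\ell|>b$, such that:
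$$P(\mu_n)\,p_n(\cdot\,;c)=0,\qquad 0\le n<N,$$
for some distinct $\mu_0,\dots,\mu_{N-1}\in\mathbb C$.

A regular pencil $\mathbf A-\mu\mathbf B$ of size $dN$ is a *companion-type linearization* of $P$ if there is a column $u(\mu)$, whose entries form a basis of the polynomials of degree less than $d$, such that:
$$P(\mu)f=0\quad\Longrightarrow\quad(\mathbf A-\mu\mathbf B)\,(u(\mu)\otimes f)=0.$$
We write $\kappa^*$ for the infimum of $\kappa_2(\mathbf V)$ over all invertible matrices $\mathbf V$ of eigenvectors of the pencil, with $\kappa^*=\infty$ if there is none.

This class contains Eq. (4), the companion pencils in any polynomial basis, and the regular pencils in the space $\mathbb L_1$ of Mackey, Mackey, Mehl, and Mehrmann [10]. A formulation need not be triangular or arise from a differential equation. Its entries and eigenvalues may depend on $N$ in any way.

**Theorem 1.2.** *Fix $c$ and $d$. Let $\rho=\sqrt5$ for Hermite polynomials, and let $\rho=5$ for Laguerre polynomials with fixed $\alpha>-1$.*

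1. *For any sequence of formulations of degree $d$ and bandwidth $b=o(N)$, and any companion-type linearizations, $\kappa^*\ge\rho^{N-o(N)}$.*
2. *For Eq. (4), $\kappa^*\le N^{O(1)}\rho^N$.*

Thus Eq. (4) already has the best exponential rate in this class. Some restriction on $b$ is needed, since a full triangular formulation has $\kappa^*=N^{O(1)}$ (§5).

**Theorem 1.3.** *For ultraspherical polynomials with $\alpha>0$ and $2\alpha$ not an odd integer, every companion-type linearization of every formulation satisfies $\kappa^*\ge KN^{2\alpha}$, where $K>0$ depends only on $\alpha$, $b$, $c$, and $d$.*

The excluded half-integers are true exceptions (Remark 4.2).

Higham, Mackey, and Tisseur [6] compare the conditioning of linearizations of a given matrix polynomial, whereas here the matrix polynomial is also free. Exponentially large spectral projections are familiar from the work of Davies and Kuijlaars [2] on the complex harmonic oscillator, and Lemma 4.1 is an elementary relative of their result. More recent connection algorithms, due to Gutleb, Olver, and Slevinsky [5] and to Gumerov, Rigg, and Slevinsky [4], use matrix factorizations in place of eigenproblems. We know of no earlier proof of a lower bound even for Eq. (4).

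Implied constants may depend on $\alpha$, $c$, $d$, and a parameter $\delta$ fixed below, but never on the formulation. We call an integer $m\ge0$ *admissible* if it is even, or if we are in the Laguerre case. The numbers $\omega_m$ with $m$ admissible are distinct.

## 2 Analytic continuation of the connection coefficients

Let $f=\sum v_\ell p_\ell$. By Appendix A, the coefficient of $p_{\ell+1}'$ in $(\mathcal M-z)f$ vanishes if and only if, in the Hermite, Laguerre, and ultraspherical cases respectively:
$$(z-\omega_\ell)v_\ell+8(\ell+1)(\ell+2)v_{\ell+2}=0,\tag{5a}$$
$$(z-\omega_\ell)v_\ell-(z+3\ell+4)v_{\ell+1}+2(\ell+\alpha+2)v_{\ell+2}=0,\tag{5b}$$
$$(z-\omega_\ell)v_\ell-\frac{2\ell+2\alpha+1}{2\ell+2\alpha+5}\,(z-\lambda_{\ell+2\alpha+2})v_{\ell+2}=0.\tag{5c}$$
By Eq. (2), the coefficients of $f_n$ satisfy Eq. (5) at $z=\lambda_n$ for $\ell\le n-2$. We now construct one solution that passes through both the $f_n$ and the $r_m$.

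**Proposition 2.1.** *Eq. (5) has a solution $v(z)=(v_\ell(z))_{\ell\ge0}$, meromorphic on $\mathbb C$, with the following properties.*

1. *If $n-1$ is admissible, then $v$ is analytic at $\lambda_n$, and $f_n$ is a nonzero multiple of $\sum_{\ell\le n}v_\ell(\lambda_n)p_\ell$.*
2. *If $m$ is admissible, then a scalar meromorphic multiple of $v(z)$ converges entrywise, as $z\to\omega_m$, to the coefficients of $r_m$ in the basis $p_\ell$.*
3. *In the Hermite and ultraspherical cases, $v_0=1$ and $v_\ell=0$ for odd $\ell$. For even $\ell$ and odd $n$, both coefficients of Eq. (5) are nonzero at $z=\lambda_n$.*
4. *In the Laguerre case, $y_\ell(z)=(v_\ell(z),v_{\ell+1}(z))^\top$ is finite and nonzero at all integers $z\ge0$, and:*
$$2(z+\alpha+1)\,y_\ell(z+1)=\begin{pmatrix}2(z+\ell+1)&-2(\ell+\alpha+1)\\z+\ell+1&z-\ell\end{pmatrix}y_\ell(z).\tag{6}$$
*Moreover, a polynomial in $z$ and $y_\ell(z)$ that vanishes on an infinite arithmetic progression of non-negative integers vanishes for all $z$.*

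*Proof.* In the Hermite and ultraspherical cases, solve Eq. (5) with $v_0=1$ and $v_1=0$. Property 3 is clear for Eq. (5a). For Eq. (5c), it follows from the factorization:
$$\lambda_s-\lambda_t=(s-t)(s+t+2\alpha+1),$$
because $2\alpha$ is not an odd integer. Property 1 follows since $f_n$ is even when $n$ is odd.

Now let $m$ and $\ell$ be even. At $z=\omega_m$, the coefficient of $v_\ell$ in Eq. (5) is nonzero for $\ell<m$ and zero for $\ell=m$. The coefficient of $v_{\ell+2}$ is nonzero for $\ell\ge m$, by the same factorization. Hence $v(z)/v_m(z)$ converges to a solution supported on $\ell\le m$. This limit represents an even eigenpolynomial of $\mathcal M$ of degree $m$, which proves property 2.

In the Laguerre case, we use principal branches on $\mathbb C\setminus[\frac12,\infty)$ to define:
$$\Phi_\ell(t)=(1-t)^{2\alpha}(1-2t)^{-\alpha-1}s^\ell,\qquad s=\frac{-t}{1-2t}.$$
The Laguerre generating function gives:
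$$\sum_{\ell\ge0}\Phi_\ell(t)L_\ell^{(\alpha)}(x)=(1-t)^{\alpha-1}e^{xt/(1-t)}=\sum_{m\ge0}r_m(x)t^m.\tag{7}$$
Let $\Gamma_\pm$ be the segment $[0,1]$, indented by a small semicircle above or below $\frac12$. For $\alpha>-\frac12$ and $\Re z>-1$, set:
$$v_\ell(z)=\frac12\left(\int_{\Gamma_+}+\int_{\Gamma_-}\right)t^z\Phi_\ell(t)\,\mathrm dt.$$

The contribution of $[\frac34,1]$ has the form $\cos(\pi\alpha)\int_{3/4}^1(1-t)^{2\alpha}g(t)\,\mathrm dt$ with $g$ analytic. One integration by parts continues it analytically to all $\alpha>-1$, since the cosine cancels the pole at $\alpha=-\frac12$. It therefore suffices to check identities for $\alpha>-\frac12$.

Expanding $\Phi_\ell$ at $t=0$ continues $v_\ell$ meromorphically in $z$. It has at most simple poles, at $z=-m-1$, with residues $[t^m]\Phi_\ell$. By Eq. (7), this proves property 2.

Direct differentiation gives:
$$-\frac{\mathrm d}{\mathrm dt}\left[(1-t)t^z\Phi_{\ell+1}\right]=t^z\left[(z+\ell+1)\Phi_\ell-(z+3\ell+4)\Phi_{\ell+1}+2(\ell+\alpha+2)\Phi_{\ell+2}\right].$$
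Integrating with $\Re z>0$ proves Eq. (5b), for $\ell=-1$ as well as $\ell\ge0$. Since $s=t(2s-1)$, we also have:
$$v_{\ell+1}(z)=2v_{\ell+1}(z+1)-v_\ell(z+1),\qquad \ell\ge-1.$$
Take this relation at $\ell-1$, and eliminate $v_{\ell-1}(z+1)$ by Eq. (5b), to find:
$$(z+\ell+1)v_\ell(z)=(z-\ell)v_\ell(z+1)+2(\ell+\alpha+1)v_{\ell+1}(z+1).$$
Solving the last two equations for $y_\ell(z+1)$ gives Eq. (6).

The indentations may be arbitrarily small, so $v_\ell(z)=O(e^{\epsilon|z|})$ on $\Re z\ge0$ for each fixed $\ell$ and $\epsilon>0$. Carlson's theorem [15, §5.81] states that a function which is analytic and $O(e^{k|z|})$ on this half-plane, with $k<\pi$, is zero if it vanishes on $\mathbb N_0$. After an affine change of variable, this proves the last assertion of property 4. If $y_\ell(n)=0$ for an integer $n\ge0$, then Eq. (6) and this assertion give $v_\ell\equiv0$. That contradicts the pole at $-\ell-1$.

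Finally, deform $\Gamma_\pm$ to the two halves of the circle $t=(1-e^{i\theta})/2$. There $\Phi_0\,\mathrm dt=-\frac i2\cos^{2\alpha}(\theta/2)\,\mathrm d\theta$, with $\theta$ running from $0$ to $\mp\pi$, so $v_0(0)=0$. The second row of Eq. (6) at $z=\ell=n$ then gives $v_n(n)=0$ by induction. Hence $v_{n-1}(n)\ne0$, and property 1 follows by solving Eq. (5b) downward. ∎

## 3 Parasitic eigenvectors of banded formulations

We use Bézout's theorem in the following form: curves in $\mathbb{CP}^1\times\mathbb{CP}^1$ of bidegrees $(j,k)$ and $(j',k')$ with no common component meet in at most $jk'+j'k$ points.

The Laguerre case needs a zero estimate. Its proof intersects a curve with a translate of itself, a device from transcendence theory; see Masser and Wüstholz [11].

**Lemma 3.1.** *In the Laguerre case, fix $\eta>0$. Let $W(z,y)$ be an irreducible polynomial, homogeneous of bounded degree in $y\in\mathbb C^2$ and of degree $o(N)$ in $z$. Suppose that $W(n,y_\ell(n))=0$ for at least $\eta N$ integers $n\in[0,N]$. Then for large $N$, uniformly in $\ell$, $W$ is linear in $y$ and $W(z,y_\ell(z))\equiv0$.*

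*Proof.* Fewer than $\eta N/2$ gaps between consecutive zeros exceed $2/\eta$. So for some integer $1\le j\le2/\eta$, there are $\gg N$ integers $n$ such that both $n$ and $n+j$ are zeros.

By Eq. (6), there is a matrix polynomial $T$ of degree at most $j$ such that $y_\ell(n+j)$ is a nonzero multiple of $T(n)y_\ell(n)$ for all $n\ge0$. The polynomials $W(z,y)$ and $W(z+j,T(z)y)$ thus have $\gg N$ common zeros in $\mathbb C\times\mathbb{CP}^1$. Bézout's bound is $o(N)$, so the first polynomial divides the second.

Each zero $n$ now produces the zeros $n+j,n+2j,\dots$, and Proposition 2.1(4) gives $W(z,y_\ell(z))\equiv0$. The function $v_{\ell+1}/v_\ell$ is therefore algebraic. It is also meromorphic on $\mathbb C$, so it is rational. Hence $W$ has a factor linear in $y$ over $\mathbb C(z)$, and Gauss's lemma completes the proof. ∎

**Theorem 3.2.** *Fix $0<\delta<\frac12$. For any family in Table 1, let $P$ be a formulation of fixed degree $d$ and bandwidth $b=o(N)$. For large $N$, there is an irreducible polynomial $G(z,\mu)$, depending on both variables, with $\deg_zG=O(b+c)$ and $\deg_\mu G\le2d$, such that:*
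$$P(\mu)(p\,r_m)=0\quad\text{whenever } m\le(1-2\delta)N \text{ is admissible and } G(\omega_m,\mu)=0.$$

*Proof.* Put $\beta=b+c$. For $0\le i\le(1-\delta)N$, let row $i$ of $R(\mu)$ represent, in the basis $p_\ell$, the functional:
$$f\mapsto\int f\,p\,\Big(\sum_\ell P_{i,\ell}(\mu)q_\ell\Big)w\,\mathrm dx.$$
This is entry $i$ of $P(\mu)(pf)$ whenever $pf\in\mathcal P_N$. The matrix $R$ has bandwidth at most $\beta$, so it acts on infinite sequences. Its rows are independent whenever $\det P(\mu)\ne0$.

Call $(\lambda_n,\mu_{n-c})$ a *data point* if $(1-\delta/2)N\le n\le N$ and $n-1$ is admissible. There are $\gg N$ data points, and no two share a coordinate. The term $\varphi p_n$ in Eq. (1) is orthogonal to all polynomials of degree at most $n-c+1$, so the rows under consideration do not see it. By Proposition 2.1(1):
$$R(\mu)v(z)=0\quad\text{at every data point }(z,\mu).\tag{8}$$

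We shall also need a dimension count. The first $\beta+2$ rows of $R(\mu)$ involve only the first $2\beta+2$ entries of a sequence. If $\det P(\mu)\ne0$, their kernel $K_\mu\subset\mathbb C^{2\beta+2}$ has dimension $\beta$. On the other hand, let $z$ range outside any discrete set. By Proposition 2.1(2), the truncations of $v(z)$ span a space of dimension at least $\beta+1$, and they span all of $\mathbb C^{2\beta+2}$ in the Laguerre case.

*Step 1: many data points lie on a curve of low degree.* We first find $G_0\not\equiv0$, of degree $O(\beta)$ in $z$ and at most $2d$ in $\mu$, that vanishes at $\gg N$ data points.

In the Hermite and ultraspherical cases, the two-term recurrence gives:
$$(R(\mu)v(z))_i=F_i(z,\mu)\,\theta_i(z).$$
Here $F_i$ is a polynomial of bidegree at most $(\beta,d)$, and $\theta_i$ is rational, finite, and nonzero at the data points. By Eq. (8), every $F_i$ vanishes at all data points. By the dimension count, some $F_i$ is not identically zero, and we take it as $G_0$.

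In the Laguerre case, the coefficient of $v_{\ell+2}$ in Eq. (5b) is a nonzero constant. The first $\beta+2$ rows of $R(\mu)$ therefore send any solution of Eq. (5b) to $F(z,\mu)(v_0,v_1)^\top$, where $F$ is a polynomial matrix with two columns and bidegree at most $(2\beta,d)$. The dimension count gives $F\not\equiv0$. Since $y_0(n)\ne0$, every $2\times2$ minor of $F$ vanishes at the data points. If some minor is not identically zero, take it as $G_0$.

Otherwise $F=ga^\top$ for polynomial columns $g$ and $a$, where the two entries of $a$ are coprime. Suppose that their ratio depends on $\mu$. Then we can choose $\mu'$ and $\mu''$, neither a zero of $\det P$, such that $a(z,\mu')$ and $a(z,\mu'')$ are independent for all but finitely many $z$. For these $z$, every truncated solution of Eq. (5b) lies in $K_{\mu'}+K_{\mu''}$. This space has dimension at most $2\beta$, which contradicts the dimension count.

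Thus $a=a(z)$. Also $a(z)^\top y_0(z)\not\equiv0$, since otherwise all truncations of $v(z)$ would lie in one $K_\mu$. By Lemma 3.1, this function is nonzero at half or more of the data points. At those points $g$ vanishes, and we take a nonzero entry of $g$ as $G_0$.

In all cases, the factors of $G_0$ that involve only one variable account for $O(\beta)$ data points. There are at most $2d$ other irreducible factors. One of them, $G$, defines a curve $X$ containing $\gg N$ data points.

*Step 2: Eq. (8) holds on $X$, outside a discrete set.* In the Hermite and ultraspherical cases, Bézout's theorem shows that $G$ divides every $F_i$, which proves the claim.

In the Laguerre case, fix a row $i$ and put $\ell=\max(0,i-\beta)$. By Eq. (5b):
$$(R(\mu)v(z))_i=F_i(z,\mu)^\top y_\ell(z),$$
where $F_i$ is now a pair of polynomials of bidegree at most $(2\beta,d)$. If $G$ divides both, there is nothing to prove. Otherwise $F_i$ vanishes at only $O(\beta)$ points of $X$. At each other point, $F_i^\top y=0$ determines $[y]\in\mathbb{CP}^1$.

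As $X$ is irreducible, the resulting pairs $(z,[y])$ lie on an irreducible curve $W=0$. The polynomial $W$ divides the nonzero resultant $\operatorname{Res}_\mu(G,F_i^\top y)$, so it has degree $O(\beta)$ in $z$ and at most $2d$ in $y$. By Eq. (8), it vanishes at $(n,y_\ell(n))$ for $\gg N$ integers $n$. Lemma 3.1 shows that $W$ is linear in $y$ and that $W(z,y_\ell(z))\equiv0$. Thus $y_\ell(z)$ lies on the line $[y]$, and $F_i^\top y_\ell(z)=0$ as claimed.

*Step 3: passage to negative degrees.* A point $(\omega_m,\mu)\in X$ is a limit of points of $X$ with $z\ne\omega_m$. By Step 2 and Proposition 2.1(2), the entries of $P(\mu)(p\,r_m)$ with $i\le(1-\delta)N$ vanish. The other entries vanish by bandedness, since $m+\beta<(1-\delta)N$. ∎

## 4 On the condition of the linearized problems

Take $G$ from Theorem 3.2. Except in Lemma 4.1, the indices $m$ and $m'$ in this section are admissible and at most $(1-2\delta)N$. Define:
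$$\Sigma_m=\{\mu:G(\omega_m,\mu)=0\},\qquad J=2d\deg_zG.$$
Call $m$ and $m'$ *related* if $\Sigma_m\cap\Sigma_{m'}\ne\emptyset$. Since $G$ vanishes on no horizontal or vertical line, each $m$ is related to at most $J$ indices.

The eigenvalues in $\Sigma_m$ are unknown, so we sum over them. With $G_*(z)$ the leading coefficient of $G$ in $\mu$, and with roots counted by multiplicity, set:
$$U(z)=G_*(z)^d\sum_{\mu:\,G(z,\mu)=0}u(\mu).$$
By Newton's identities, $U$ is a vector polynomial of degree at most $J$ that vanishes wherever $G_*$ does. It is not identically zero, because a fixed linear combination of the entries of $u$ equals $1$. By Theorem 3.2, $U(\omega_m)\otimes p\,r_m$ is a combination of the eigenvectors $u(\mu)\otimes p\,r_m$ with $\mu\in\Sigma_m$.

Let $\mathbf V$ be any invertible eigenvector matrix. Put $\boldsymbol\Pi_m=\mathbf V\Delta_m\mathbf V^{-1}$, where the diagonal $0$–$1$ matrix $\Delta_m$ selects the eigenvalues in $\Sigma_m$. The eigenspaces of a regular pencil are independent, so $\boldsymbol\Pi_m$ fixes those belonging to $\Sigma_m$ and annihilates the others. For any set $S$ of pairwise unrelated indices and any vector $\mathbf x$:
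$$\sum_{m\in S}\|\boldsymbol\Pi_m\mathbf x\|^2\le\kappa_2(\mathbf V)^2\|\mathbf x\|^2.\tag{9}$$

We construct test vectors as follows. Let $h=\sum_mh_m$ with $h_m\in\mathbb Cr_m$, let $\chi$ be a scalar polynomial, and let $Z$ be twice the norm of $\mathcal M$ on $\mathcal P_N$. Then:
$$\mathbf x:=\sum_m\chi(\omega_m)U(\omega_m)\otimes p\,h_m=\frac1{2\pi i}\oint_{|z|=Z}\chi(z)U(z)\otimes p\,(z-\mathcal M)^{-1}h\,\mathrm dz.\tag{10}$$
If $M_p$ is the norm of multiplication by $p$ on $\mathcal P_N$, it follows that:
$$\|\mathbf x\|\le2M_p\|h\|\max_{|z|=Z}|\chi(z)|\,\|U(z)\|.\tag{11}$$

### 4.1 Hermite and Laguerre polynomials

**Lemma 4.1.** *Write $q_n=\sum_{m\le n}\pi_{m,n}$ with $\pi_{m,n}\in\mathbb Cr_m$. Then $\|\pi_{m,n}\|\le(n+2)^{O(1)}\rho^n$ for all $m\le n$. If $m$ and $n$ are admissible and $m/n\to\frac35$ as $n\to\infty$, then $\|\pi_{m,n}\|=\rho^{n+o(n)}$.*

*Proof.* The exponential generating functions of $H_n$ and $r_m$ are $e^{2xt-t^2}$ and $e^{2xt+t^2}$. Hence:
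$$r_m=\sum_j\frac{2^jm!}{j!(m-2j)!}H_{m-2j},\qquad H_n=\sum_k\frac{(-2)^kn!}{k!(n-2k)!}r_{n-2k}.$$
Using $\|H_\ell\|^2=2^\ell\ell!$, we find for $n=m+2k$:
$$\|\pi_{m,n}\|^2=\sum_j\frac{n!}{k!\,k!\,j!\,j!\,(m-2j)!}.$$
These are distinct terms in the multinomial expansion of $(1+1+1+1+1)^n$. When $m/n\to\frac35$, the term with $j=\lfloor m/3\rfloor$ is $5^{n+o(n)}$ by Stirling's formula.

For Laguerre polynomials, let $\Phi_\ell^\pm$ denote $\Phi_\ell$ with parameter $\pm\alpha$. Eq. (7) and its image under $(\alpha,x)\mapsto(-\alpha,-x)$ give:
$$r_m=\sum_\ell\big([t^m]\Phi_\ell^+\big)L_\ell^{(\alpha)},\qquad L_n^{(\alpha)}=\sum_m\big([t^n]\Phi_m^-\big)r_m.$$
We have $|s|\le1$ on $|t|=\frac13$ and $|s|\le\frac13$ on $|t|=\frac15$. By Cauchy's estimate, the two coefficients are $O(3^m)$ and $O(5^n3^{-m})$. Since $\|L_\ell^{(\alpha)}\|\asymp(\ell+1)^{\alpha/2}$, the upper bound follows.

For the lower bound, put $k=n-m$ and $a=m+1\pm\alpha$. Then:
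$$[t^n]\Phi_m^\pm=(-1)^m\frac{2^k(a)_k}{k!}\sum_{j=0}^k(-1)^j\binom{\pm2\alpha}{j}\prod_{i=0}^{j-1}\frac{k-i}{2(a+k-1-i)}.$$
Suppose that $m/n\to\theta\in(0,1)$. For large $n$ all factors in the product lie in $[0,\frac12]$, and for fixed $i$ the factor tends to $(1-\theta)/2$. By dominated convergence, the sum tends to $((1+\theta)/2)^{\pm2\alpha}\ne0$. Therefore $|[t^n]\Phi_m^\pm|=\binom nm2^{n-m}e^{o(n)}$.

Apply this to both coefficients, with $m/n\to\frac35$ and $\ell=\lfloor m/3\rfloor$:
$$\|\pi_{m,n}\|\ge\binom nm\binom m\ell2^{n-\ell}e^{o(n)}=5^{n+o(n)}.\qquad∎$$

*Proof of Theorem 1.2(1).* Here $J=o(N)$, while Appendix B gives $Z\asymp N$ and $M_p\le N^{O(1)}$. Let $n$ be the largest admissible integer not exceeding $(1-2\delta)N$, and take $h=q_n$.

Among $J+1$ consecutive admissible integers nearest to $3n/5$, choose $m$ to maximize $\|U(\omega_m)\|$. This maximum is positive. The corresponding nodes are equally spaced, at least one unit apart, and lie in $|z|\le Z$. Lagrange interpolation gives:
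$$\max_{|z|=Z}\|U(z)\|\le\sum_{j=0}^J\frac{(2Z)^J}{j!(J-j)!}\|U(\omega_m)\|=\frac{(4Z)^J}{J!}\|U(\omega_m)\|.$$

Next, take:
$$\chi(z)=\prod_{m'}\frac{z-\omega_{m'}}{\omega_m-\omega_{m'}},$$
where $m'\ne m$ runs over the $k\le J$ indices related to $m$. The $j$th smallest denominator has modulus at least $j/2$. On $|z|=Z$ we therefore have:
$$|\chi(z)|\le\frac{(4Z)^k}{k!}\le\frac{(4Z)^J}{J!}\le\left(\frac{4eZ}{J}\right)^J=e^{o(N)}.$$
By Eq. (11), $\|\mathbf x\|\le e^{o(N)}\|U(\omega_m)\|$.

In Eq. (10), $\chi$ removes the other related terms and $\boldsymbol\Pi_m$ removes the unrelated ones. Thus $\boldsymbol\Pi_m\mathbf x=U(\omega_m)\otimes p\,\pi_{m,n}$. By Eq. (9), Proposition B.1(3), and Lemma 4.1:
$$\kappa_2(\mathbf V)\ge e^{-o(N)}\|p\,\pi_{m,n}\|\ge\rho^{(1-2\delta)N-o(N)}.$$
The result follows since $\delta$ is arbitrary. ∎

### 4.2 Ultraspherical polynomials

*Proof of Theorem 1.3.* We let constants depend on $b$ and take $\delta=\frac14$ and $\chi=1$. Now $J$ and $M_p$ are bounded, and $Z=O(N^2)$. Since $\kappa^*\ge1$, we may assume that $N$ is large.

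Gegenbauer's connection formula [12, Eq. 18.18.16] is:
$$C_n^{(a)}=\sum_{m+2k=n}\frac{a'+m}{a'}\frac{(a)_{n-k}}{(a'+1)_{n-k}}\frac{(a-a')_k}{k!}C_m^{(a')}.$$
We use it with $\{a,a'\}=\{\frac12+\alpha,\frac12-\alpha\}$; neither parameter is an integer. Rescale by $\hat C_n^{(a)}=(n+1)^{1-a}C_n^{(a)}$, so that $\|\hat C_n^{(1/2+\alpha)}\|\asymp1$, and put $\hat r_m=\hat C_m^{(1/2-\alpha)}$. The rescaled coefficients have modulus comparable to:
$$\left(\frac{m+1}{n+1}\right)^{a'}\frac{|(a-a')_k|}{k!}.\tag{12}$$

First take $a-a'=-2\alpha$. The series $\sum_k|(-2\alpha)_k|/k!$ converges, so $\hat r_m$ has bounded norm. Its highest orthonormal coefficient is bounded away from zero. The same holds for $p\,\hat r_m$, because the leading coefficient of $q_n$ is comparable to $2^n$. Back substitution from the highest degree now shows that, for any sum over at most $J$ indices:
$$\Big\|\sum_{m'}\xi_{m'}\otimes p\,\hat r_{m'}\Big\|\gg\max_{m'}\|\xi_{m'}\|,\qquad \xi_{m'}\in\mathbb C^d.\tag{13}$$

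Next take $a-a'=2\alpha$, and let $h$ be the sum of the $q_n$ over even $n\in[N/3,N/2]$. For even $m\in[N/8,N/4]$, the coefficients in Eq. (12) have one sign and are of size $N^{2\alpha-1}$. Hence $h_m=t_m\hat r_m$ with $|t_m|\asymp N^{2\alpha}$.

Scale $U$ so that $\max_{|z|=Z}\|U(z)\|=1$. Eq. (11) gives $\|\mathbf x\|\ll N^{1/2}$. For a small constant $\epsilon>0$, at least half of the even $m\in[N/8,N/4]$ satisfy $\|U(\omega_m)\|\ge\epsilon$. Otherwise we could select $J+1$ nodes $\omega_m$, at mutual distances $\gg N^2$, where $\|U\|<\epsilon$. Lagrange interpolation would then give $1\ll\epsilon$.

From these indices choose a pairwise unrelated set $S$ with $|S|\gg N$. For $m\in S$, the vector $\boldsymbol\Pi_m\mathbf x$ has the form in Eq. (13), with $\xi_m=t_mU(\omega_m)$. Thus $\|\boldsymbol\Pi_m\mathbf x\|\gg N^{2\alpha}$, and Eq. (9) gives:
$$N\cdot N^{4\alpha}\ll\kappa_2(\mathbf V)^2\,N.\qquad∎$$

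**Remark 4.2.** If $2\alpha$ is a positive odd integer, Eq. (5c) shows that $f_n$ involves only the $p_\ell$ with $\ell\ge n-2\alpha$. By Eq. (1), $V$ then has a bandwidth $k$ independent of $N$. Take $\mu_n=e^{in}$ and the diagonal formulation:
$$P_{\ell,\ell}(\mu)=\prod_{j=0}^k(\mu-\mu_{\ell+j}).$$
Up to permutation, its companion eigenvector matrix is a direct sum of Vandermonde matrices with identical singular values. So $\kappa^*=O(1)$, and Theorem 1.3 cannot extend to these parameters.

## 5 On the condition of the quadratic eigenvalue problem

We return to the Hermite and Laguerre cases. We show that Eq. (4) is equivalent, through a polynomially conditioned map, to a triangular system built from $\mathcal M$ and $\mathcal L$.

*Proof of Theorem 1.2(2).* Put $\lambda=\lambda_{c-1}$. On pairs of polynomials, define:
$$T(f,g)=\big((\mathcal M-\lambda)f-\gamma g',\ (\mathcal L-\lambda)g\big),\qquad E(f,g)=pf-\varphi g.$$
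The pairs $(r_m,0)$ are eigenvectors of $T$. By Eq. (2), so are the pairs $(f_n,p_n)$, with eigenvalues $\lambda_n-\lambda$. We claim that:
$$\mathcal AE+\mathcal BET-ET^2=0.\tag{14}$$

The left-hand side has the form $(f,g)\mapsto\mathcal D_1f+\mathcal D_2g$, for differential operators with polynomial coefficients. By Eqs. (1) and (3), it annihilates $(f_n,p_n)$ for $n\ge c$. Let $\mathcal S$ be multiplication by the formal series $\sum_jx^{-j-1}\int t^jw\,\mathrm dt$. Then $Q_n=\mathcal Sp_n-f_n$ has degree exactly $-n-1$, and:
$$(\mathcal D_1\mathcal S+\mathcal D_2)p_n=\mathcal D_1Q_n.$$
A nonzero differential operator over $\mathbb C((x^{-1}))$ shifts degrees by a fixed integer, except at the finitely many roots of its indicial polynomial. Letting $n\to\infty$ forces first $\mathcal D_1\mathcal S+\mathcal D_2=0$ and then $\mathcal D_1=0$. This proves Eq. (14).

For $N\ge2c$, let $\mathcal X$ be the space with the following basis of $2N$ elements:
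$$\frac{(r_m,0)}{\|r_m\|}\quad(0\le m\le N-c),\qquad\frac{(f_n,p_n)}{\|p_n\|}\quad(0\le n<N+c,\ n\ne c-1).$$
By Proposition B.1(4), these have norms at most $N^{O(1)}$. The coordinates of $(f,g)\in\mathcal X$ along the second group are the orthonormal coefficients of $g$. After that part is subtracted, Lemma 4.1 bounds the remaining coordinates by $N^{O(1)}\rho^N\|(f,g)\|$. The basis therefore has condition number at most $N^{O(1)}\rho^N$.

The map $\mathcal E=(E,ET)$ sends $\mathcal X$ into $\mathcal P_N^2$ and has norm at most $N^{O(1)}$. By Eq. (14), it sends each basis element to an eigenvector of Eq. (4) or to zero. It remains to prove that $\mathcal E$ has an inverse of norm at most $N^{O(1)}$.

Let $(F,\tilde F)=\mathcal E(f,g)$ and $\psi=g/p$, so that $f=F/p+\varphi\psi$. Since $(\mathcal L-\lambda)p=0$ and $(\mathcal M-\lambda)\varphi=\gamma p'$, substitution gives:
$$\tilde F=p\,(\mathcal M-\lambda)(F/p)+a\psi',\qquad a=2\sigma(p\varphi'-p'\varphi)+2(\sigma'-\tau)p\varphi-\gamma p^2.\tag{15}$$
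The polynomial $a$ is constant, because:
$$a'=2(p\,\mathcal M\varphi-\varphi\,\mathcal Lp)-2\gamma pp'=0.$$
If $c=1$, then $a=-\gamma\ne0$. If $c\ge2$, evaluation at a zero of $p$ gives $a=-2\sigma p'\varphi\ne0$. Here we use that the zeros of $p_{c-1}$ are simple, interior, and not shared by $f_{c-1}$.

By Eq. (15), $p^2\psi'$ is obtained from $F$ and $\tilde F$ by fixed differential operators with polynomial coefficients. The same is then true of:
$$p\,(\mathcal L-\lambda)g=(\sigma\mathcal D+\tau)(p^2\psi').$$
Since $g$ is orthogonal to $p$, we have $\|g\|\le\|(\mathcal L-\lambda)g\|$. Proposition B.1 gives $\|g\|\le N^{O(1)}\|(F,\tilde F)\|$. The same bound for $f$ follows from $pf=F+\varphi g$. ∎

The connection matrix itself behaves quite differently. Up to constants, the associated weights of Askey and Wimp [1] are:
$$|D_{-c}(ix\sqrt2)|^{-2}\qquad\text{and}\qquad x^\alpha e^{-x}\,|\Psi(c,1-\alpha;xe^{-i\pi})|^{-2},$$
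where $D_{-c}$ and $\Psi$ are the parabolic cylinder and Tricomi functions. By their standard limiting forms [12, Chs. 12 and 13], the ratio of each weight to $w$ lies between constant multiples of $\min(1,x^2)$ and $(1+|x|)^{2c}$.

For $f\in\mathcal P_N$ and a large fixed $k$, the pointwise bound in Appendix B shows that $|x|\le N^{-k}$ carries at most half of $\|f\|^2$. Together with Proposition B.1(2), this makes the two weighted norms on $\mathcal P_N$ equivalent up to powers of $N$. Hence $\kappa_2(V)\le N^{O(1)}$. In particular, the full triangular formulation $V\operatorname{diag}(0,\dots,N-1)V^{-1}-\mu I$ has $\kappa^*\le N^{O(1)}$.

It also follows that the quadratic problem of [8] cannot be replaced by a narrowly banded linear one of size $N$.

**Corollary 5.1.** *For Hermite or Laguerre polynomials with fixed parameters and $c\ge1$, there is $\theta>0$ such that, for large $N$, every formulation of degree one has bandwidth at least $\theta N$.*

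*Proof.* Otherwise there is a sequence of such formulations with $b=o(N)$. Each is its own linearization and has $V$ as an eigenvector matrix. This contradicts Theorem 1.2(1). ∎

## 6 Conclusions

For Hermite and Laguerre polynomials, the ill-conditioning observed in [8] is shared by every exact formulation of bounded degree and sublinear bandwidth. Changing the eigenvalues, the companion-type linearization, or the scaling of the eigenvectors cannot lower the rates $5^{N/2}$ and $5^N$.

These bounds concern the full eigenvector matrix of a linearization. They do not apply to approximate formulations, to pencils with other kinds of auxiliary variables, or to methods that never form the parasitic eigenvectors. The uncoupled Sylvester equations proposed in [8] are of the last kind. We have not treated Jacobi weights with unequal parameters, and we have not shown that the exponent in Theorem 1.3 is sharp.

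## Appendix A: Recurrence relations

We derive Eq. (5) from the standard derivative identities [12, §18.9].

For Hermite polynomials, $\mathcal M=\mathcal L-4x\mathcal D-2$, so:
$$\mathcal MH_\ell=\omega_\ell H_\ell-8\ell(\ell-1)H_{\ell-2}.$$
Since $H_{\ell+1}'=2(\ell+1)H_\ell$, this gives Eq. (5a).

For Laguerre polynomials, $\mathcal M=\mathcal L+2(\alpha-x)\mathcal D-1$. The identities $xp_\ell'=\ell p_\ell-(\ell+\alpha)p_{\ell-1}$ and $p_\ell'=-\sum_{j<\ell}p_j$ give:
$$\mathcal Mp_\ell=\omega_\ell p_\ell+2(\ell+\alpha)p_{\ell-1}-2\alpha\sum_{j<\ell}p_j.$$
Substituting $p_j=p_j'-p_{j+1}'$ gives Eq. (5b).

For ultraspherical polynomials with any $\alpha>0$, $\mathcal M=\mathcal L-4\alpha x\mathcal D-2\alpha$. The identities $xp_\ell'=\ell p_\ell+p_{\ell-1}'$ and $(2\ell+2\alpha+1)p_\ell=p_{\ell+1}'-p_{\ell-1}'$ give:
$$(2\ell+2\alpha+1)(\mathcal M-z)p_\ell=(\omega_\ell-z)p_{\ell+1}'-(\lambda_{\ell+2\alpha}-z)p_{\ell-1}'.$$
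This gives Eq. (5c).

## Appendix B: Norm estimates

**Proposition B.1.** *Let $N\ge2$.*

1. *On $\mathcal P_N$, $\|\mathcal M\|\asymp N$ in the Hermite and Laguerre cases, and $\|\mathcal M\|=O(N^2)$ in the ultraspherical case.*

*In the Hermite and Laguerre cases, moreover:*

2. *every fixed differential operator with polynomial coefficients has norm at most $N^{O(1)}$ on $\mathcal P_N$;*
3. *$\|f\|\le N^{O(1)}\|pf\|$ for $f\in\mathcal P_N$; and,*
4. *$\|f_n\|\le N^{O(1)}\|p_n\|$ for $n<N$.*

*Proof.* For Hermite polynomials, $x$ and $\mathcal D$ are banded with entries $O(\sqrt N)$. For Laguerre polynomials, $x$, $x\mathcal D$, and $\mathcal L$ are banded with entries $O(N)$. Also $\|q_n'\|^2=n/(\alpha+1)$, so the Frobenius norm of $\mathcal D$ is $O(N)$. In both cases $\|\mathcal M\|\ge|\omega_{N-1}|$. For ultraspherical polynomials, the derivative identity in Appendix A and $\|p_\ell\|\asymp(\ell+1)^{\alpha-1/2}$ show that all entries of $\mathcal D$ are $O(N)$. The formulas for $\mathcal M$ in Appendix A now give part 1, and part 2 follows by composition.

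Let $\vartheta(x)=x^2$ for Hermite and $\vartheta(x)=x$ for Laguerre polynomials. On the support of $w$, the classical inequalities [12, Eqs. 18.14.8 and 18.14.9] give $|q_n(x)|^2\le(n+2)^{O(1)}e^{\vartheta(x)}$. For $\alpha<0$, first use $L_n^{(\alpha)}=L_n^{(\alpha+1)}-L_{n-1}^{(\alpha+1)}$. Thus every $F\in\mathcal P_N$ obeys the pointwise bound:
$$|F(x)|^2\le N^{O(1)}e^{\vartheta(x)}\|F\|^2.$$

Applying this to $F'$ bounds the divided difference $F[x,t]=(F(x)-F(t))/(x-t)$:
$$|F[x,t]|^2\le\begin{cases}N^{O(1)}e^{\max(\vartheta(x),\vartheta(t))}\|F\|^2,&|x-t|\le1,\\2|F(x)|^2+2|F(t)|^2,&|x-t|>1.\end{cases}$$
Fix $t$ at a zero of $p$, take $F=(x-t)f$, and integrate against $w(x)$. Repeating this for each zero of $p$ proves part 3.

For part 4, take $F=p_n$ and use:
$$\|f_n\|^2\le\iint|p_n[x,t]|^2\,w(x)w(t)\,\mathrm dx\,\mathrm dt.$$
The bound follows because $e^{\max(\vartheta(x),\vartheta(t))}w(x)w(t)$ is integrable over the strip $|x-t|\le1$. ∎
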